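# Nonconvex Separation Theorems via Generating Cones and Exact Conditions for Connectedness and Solvability in Quasiconvex Vector Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** [**Purposes**] When the ordering cone has interior points, Gerstewitz scalarization yields connectedness of weakly efficient sets and the vector Ky Fan inequality. We determine the cones for which these theorems survive when the interior is replaced by the quasi relative interior. [**Methods**] Two nonconvex separation theorems are proved for closed generating cones by decomposing positive functionals. No lattice structure is needed. [**Findings**] Let $K$ be a closed convex cone in a Banach space $Y$, not a subspace, with nonempty quasi relative interior. The weakly efficient set of every continuous $K$-quasiconvex problem on a compact convex set is connected if and only if $K-K=Y$. In that case it is also acyclic over the reals when the feasible set is finite dimensional. Consider next Ky Fan's inequality, for diagonally quasiconvex maps continuous in the first variable, on a compact convex set with more than one point. In finite dimension it holds if and only if $K-K=Y$. In infinite dimension it holds if and only if there is a nonzero continuous linear functional preserving maxima. [**Conclusions**] For connectedness, and for existence in finite dimension, the exact substitute for a nonempty interior is that the cone be generating. This is so even when every continuous quasiconvexity preserving scalarization is constant.

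**Keywords:** nonconvex separation theorems; quasi relative interior; generating cones; weakly efficient solutions; connectedness; Ky Fan inequality

Much of the theory of weakly efficient solutions rests on the nonconvex separation functional of Gerstewitz [1]. For a cone with nonempty interior this functional is continuous, describes the interior exactly, and turns cone-quasiconvex maps into quasiconvex functions [2]. Two basic theorems belong to this setting. The first is the connectedness of the weakly efficient set of a quasiconvex problem. Warburton [3] proved it for finitely many objectives, and Luc [2] and Helbig [4] gave versions for cones with nonempty interior. The second is the vector form of Ky Fan's inequality [5], which underlies the existence theory of vector equilibrium problems [6].

Many ordering cones have no interior points but have a nonempty quasi relative interior in the sense of Borwein and Lewis [7]. The corresponding weak solutions have been studied by linear scalarization under convexlikeness assumptions [8-9]. For quasiconvex maps, Benoist, Borwein and Popovici [10] showed that the extreme directions of the dual of a closed generating cone are suitable linear scalarizations. A dual cone, however, need not have an extreme direction.

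On the nonlinear side, Flores-Bazán and Hernández [11] based complete scalarization on their Assumption B. Gutiérrez et al. [12] developed the separation functional in linear spaces and applied it to vector equilibria for cones with nonempty algebraic interior. Zhao, Zhu and Wang [13] extended Assumption B to four generalized interiors. Their separation theorem is exact for the relative and the relative algebraic interior. For the quasi relative interior only an inclusion remains, which can be strict, and scalarization gives only a necessary condition [13, Theorems 4 and 7, Example 3].

This leaves the question whether the theorems usually obtained by scalarization are still true. We answer it for every closed convex cone $K$ in a Banach space $Y$ which is not a subspace and has nonempty quasi relative interior. Feasible sets are compact and convex.

(a) Weakly efficient sets of continuous $K$-quasiconvex problems are always connected if and only if $K-K=Y$. In finite dimension they are then acyclic over the reals (Theorem 4).

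(b) On a finite dimensional set with more than one point, Ky Fan's inequality holds if and only if $K-K=Y$ (Theorem 5).

(c) On an infinite dimensional set, Ky Fan's inequality holds if and only if a max-preserving linear functional reduces it to the scalar inequality (Theorem 5).

Statements (b) and (c) concern the diagonally quasiconvex maps of Definition 4. Statements (a) and (b) come from the two separation theorems of Section 2. Example 1 shows that they apply to cones admitting no nonconstant continuous quasiconvexity preserving scalarization.

## 1 Preliminaries

Let $Y$ be a real Banach space. For a convex set $S\subset Y$, put
$$\operatorname{qi}S=\{y\in S\mid \operatorname{cl}\operatorname{cone}(S-y)=Y\},\qquad \operatorname{qri}S=\{y\in S\mid \operatorname{cl}\operatorname{cone}(S-y)\text{ is a subspace}\}.$$

**Throughout the paper, $K\subset Y$ is a closed convex cone which is not a linear subspace, and $q\in\operatorname{qri}K$ is fixed.** We write $y\le z$ for $z-y\in K$. The dual cone is $K^+$, and $[0,\ell]=\{m\in K^+\mid \ell-m\in K^+\}$ for $\ell\in K^+$. The letter $D$ denotes a nonempty compact convex subset of a Hausdorff locally convex space.

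The Gerstewitz functional of $S$ is $\varphi_{q,S}(y)=\inf\{t\in\mathbf R\mid y\in tq-S\}$. A proper set $S$ satisfies Assumption B if $\operatorname{cl}S+\mathbf R_{++}q\subset\operatorname{int}S$ [11]. Replacing $\operatorname{int}S$ by $\operatorname{qri}S$ gives Assumption B via quasi relative interior [13].

A point $k\in K\cap(-K)$ has $\operatorname{cone}(K-k)=K$, so it is not in $\operatorname{qri}K$. Hence $tq\in\operatorname{qri}K$ if and only if $t>0$.

The cone $K$ is *generating* if $K-K=Y$. In that case the Hahn–Banach theorem gives
$$\operatorname{qri}K=\operatorname{qi}K=\{k\in K\mid m(k)>0\ \text{ for all } m\in K^+\setminus\{0\}\},\qquad \operatorname{qi}K+K\subset\operatorname{qi}K.\tag{1}$$
Moreover, by the Krein–Šmulian theorem (see [14]; pointedness is not used in its proof), there is $\gamma>0$ such that every $y\in Y$ can be written as
$$y=k-k',\qquad k,k'\in K,\qquad \|k\|,\|k'\|\le\gamma\|y\|.\tag{2}$$

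Finite subsets of $Y$ need not have suprema, so we use the following substitute.

**Definition 1** For a nonempty finite set $V\subset Y$, let
$$H(V)=\{w\in Y\mid w\le z\text{ for every upper bound }z\text{ of }V\}.$$

Thus $H(V)=\sup V-K$ in a lattice, and $H(V)=Y$ if $V$ has no upper bound. Directly from the definition,
$$\begin{gathered}V\subset H(V)=H(V)-K,\qquad V'\subset H(V)\Rightarrow H(V')\subset H(V),\\ H(y+tV)=y+tH(V)\ \ (t>0),\qquad H(V)+H(V')\subset H(V+V').\end{gathered}\tag{3}$$

A map $f:D\to Y$ is *$K$-quasiconvex* [2] if $\{x\in D\mid f(x)\le z\}$ is convex for every $z\in Y$. Equivalently,
$$x\in\operatorname{conv}\{x_1,\dots,x_n\}\ \Rightarrow\ f(x)\in H(f(x_1),\dots,f(x_n)).\tag{4}$$

Part (ii) of the next lemma is a dual form of the Riesz–Kantorovich formula (compare [14]).

**Lemma 1** Let $K$ be generating and $\ell\in K^+$.

(i) The set $[0,\ell]$ is bounded and weak* compact.

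(ii) For $v_1,\dots,v_n\in Y$,
$$\rho_\ell(v_1,\dots,v_n):=\inf\{\ell(z)\mid z\ge v_1,\dots,v_n\}=\max\Big\{\sum_j\ell_j(v_j)\ \Big|\ \ell_j\in K^+,\ \sum_j\ell_j=\ell\Big\}.$$

(iii) The set $\{(a,b,w)\mid w\in H(a,b)\}$ is closed.

**Proof** (i) By (2), each $m\in[0,\ell]$ has $\|m\|\le\gamma\|\ell\|$. The set is also weak* closed.

(ii) The function $\rho_\ell$ is sublinear on $Y^n$, and (2) gives $\ell(v_1)\le\rho_\ell(v_1,\dots,v_n)\le\gamma\|\ell\|\sum_j\|v_j\|$. The inequality "$\ge$" is clear. By the Hahn–Banach theorem, some continuous linear functional $(\ell_1,\dots,\ell_n)\le\rho_\ell$ agrees with $\rho_\ell$ at the given point. Since $\rho_\ell\le0$ on $(-K)^n$, each $\ell_j$ lies in $K^+$. Since $\rho_\ell(v,\dots,v)=\ell(v)$, we have $\sum_j\ell_j=\ell$.

(iii) Let $(a_n,b_n,w_n)\to(a,b,w)$ with $w_n\in H(a_n,b_n)$, and let $z\ge a,b$. By (2) there are $e_n\to0$ with $e_n\ge a_n-a$ and $e_n\ge b_n-b$. Then $w_n\le z+e_n$, and so $w\le z$. ∎

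We also need a topological fact. Its proof is a de Rham version of Dold's fixed point transfer [15].

**Lemma 2** Let $U\subset\mathbf R^d$ be open, $B\subset U$ be compact, and $g:\mathbf R^d\to\mathbf R^d$ be bounded and continuous. Suppose that $x\ne(1-t)a+tg(x)$ for all $x\notin U$, $a\in B$ and $t\in[0,1]$. Then every real singular cycle in $B$ of degree $k\ge1$ bounds in $U$.

**Proof** Put $\Phi(t,a,x)=x-(1-t)a-tg(x)$. Since $B$ is compact and $g$ is bounded, there is $\delta>0$ with $|\Phi|\ge4\delta$ for $x\notin U$, $a\in B$, $t\in[0,1]$. Replace $g$ by a smooth map within $\delta$ of it, and let $B'$ be the open $\delta$-neighborhood of $B$. Then the points $x$ with $|\Phi(t,a,x)|\le\delta$ for some $(t,a)\in[0,1]\times\operatorname{cl}B'$ form a compact subset of $U$.

Let $\omega$ be a closed $k$-form on $U$. Let $\beta$ be a $d$-form of integral $1$ supported in the ball of radius $\delta$ about $0$. The form $\omega(x)\wedge\Phi^*\beta$ is closed and has compact support in $x$. Integration along the fibre commutes with the exterior derivative [16]. Integrating over $x$ therefore gives a closed $k$-form on $[0,1]\times B'$, whose restrictions $\theta_0,\theta_1$ to $t=0,1$ are cohomologous on $B'$.

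For $t=1$ the integrand is a form in $x$ alone of degree $k+d>d$, so $\theta_1=0$. For $t=0$ the substitution $x=a+v$ shows that $\pm\theta_0$ is the $\beta$-average of the translates of $\omega$ by vectors $|v|\le\delta$. These translates have the same periods on $B'$ as $\omega$. Hence $\omega$ has zero integral over every cycle in $B'$, and de Rham's theorem finishes the proof. ∎

## 2 Separation theorems via generating cones

In this section we prove two theorems on compact sets which need not be convex. The first enlarges $K$ to a cone satisfying the classical Assumption B, while keeping control of the original order on a prescribed number of points.

**Theorem 1** Let $K$ be generating, let $A\subset Y$ be nonempty and compact with $A\cap K=\varnothing$, and let $n\ge1$. Then there is a closed convex cone $S\supset K$ satisfying Assumption B such that

(i) $\varphi_{q,S}$ is finite, continuous and sublinear, and is negative on $-\operatorname{qri}K$;

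(ii) $0\notin H(a,v_1,\dots,v_n)$ whenever $a\in A$ and $\varphi_{q,S}(v_j)<0$ for $j=1,\dots,n$.

**Proof** Each point of $A$ has a negative value under some element of $K^+$. By compactness there are $\delta>0$ and finitely many elements of $K^+$ whose minimum is at most $-2\delta$ on $A$. Let $\ell$ be their sum. By Lemma 1(i) and the compactness of $A$, the set
$$M=\{m\in[0,\ell]\mid m(a)\le-\delta\text{ for some }a\in A\}$$
is weak* compact. It does not contain $0$, so $c=\min_{m\in M}m(q)>0$ by (1). Put $\varepsilon=c/(n+1)$ and
$$Q=\{m/\varepsilon\mid m\in[0,\ell],\ m(q)=\varepsilon\},\qquad S=\{y\in Y\mid m(y)\ge0\text{ for all }m\in Q\}.$$
The set $Q$ is nonempty, bounded and weak* compact, and $\varphi_{q,S}(y)=\max_{m\in Q}m(y)$. This gives Assumption B and, by (1), assertion (i).

We now prove (ii). Put $v_0=a$ and $\eta_0=\delta/\ell(q)$. For $j\ge1$ choose $\eta_j>0$ with $\varphi_{q,S}(v_j+\eta_jq)<0$. We construct $m_0\in[0,\ell]$ and $m_j\in[0,m_{j-1}]$ such that
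$$m_j(q)\ge c-j\varepsilon,\qquad m(v_j+\eta_jq)\le0\ \text{ for all }m\in[0,m_j].\tag{5}$$

Let $m_0$ minimize $m(v_0+\eta_0q)$ over $[0,\ell]$. The minimum is at most $-\delta$, so $m_0\in M$ and $m_0(q)\ge c$. If $m\in[0,m_0]$, then $m_0-m\in[0,\ell]$, and minimality gives $m(v_0+\eta_0q)\le0$.

Given $m_{j-1}$, let $m^*$ maximize $m(v_j+\eta_jq)$ over $[0,m_{j-1}]$. The maximum is nonnegative. If $m^*(q)\ge\varepsilon$, then $m^*/m^*(q)\in Q$, contrary to the choice of $\eta_j$. Hence $m^*(q)<\varepsilon$. Put $m_j=m_{j-1}-m^*$. If $m\in[0,m_j]$, then $m^*+m\in[0,m_{j-1}]$, and maximality gives $m(v_j+\eta_jq)\le0$. This proves (5).

By Lemma 1(ii) there are $\ell_0,\dots,\ell_n\in K^+$ with sum $m_n$ and $\rho_{m_n}(v_0,\dots,v_n)=\sum_j\ell_j(v_j)$. Each $\ell_j$ belongs to $[0,m_j]$, so
$$\rho_{m_n}(v_0,\dots,v_n)\le-\sum_j\eta_j\ell_j(q)\le-(\min_j\eta_j)\,m_n(q)<0.$$
Thus $v_0,\dots,v_n$ have an upper bound $z$ with $m_n(z)<0$. Then $z\notin K$, which proves (ii). ∎

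**Remark 1** For $L^p_+$ and $q=1$, the functional above is a conditional value-at-risk. The choice of $\varepsilon$ then corresponds to the supermajority count in Greenberg's theorem [17]. The construction of the $m_j$ imitates the Hahn decomposition of a measure, and it makes this count available for an arbitrary generating cone.

The second theorem replaces the intermediate value argument that a continuous scalarization would provide. In a lattice its conclusion says that $a\vee b$ is a weakly minimal point of both $A_0+K$ and $A_1+K$.

**Theorem 2** Let $K$ be generating, and let $A_0,A_1\subset Y$ be compact sets with $A_0\not\subset A_1+K$ and $A_1\not\subset A_0+K$. Then there are $a\in A_0$ and $b\in A_1$ such that
$$H(a,b)\cap\big((A_0\cup A_1)+\operatorname{qri}K\big)=\varnothing.$$

**Proof** *Step 1: reductions.* Replace $A_0$ by $A_0'=\operatorname{cl}(A_0\setminus(A_1+K))$, and then $A_1$ by $\operatorname{cl}(A_1\setminus(A_0'+K))$. Both sets remain nonempty, and $(A_0\cup A_1)+K$ is unchanged. By (1) we may therefore assume that
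$$A_i\setminus(A_{1-i}+K)\text{ is dense in }A_i,\qquad i=0,1.\tag{6}$$

The separable metric space $\big((A_0-A_1)\cup(A_1-A_0)\big)\setminus(-K)$ is covered by the open sets $\{m>0\}$ with $m\in K^+$, $\|m\|=1$. Choose a countable subcover, given by $m_1,m_2,\dots$, and put $\ell=\sum_n2^{-n}m_n$ and $\rho=\rho_\ell$. By Lemma 1,
$$\rho(a,b)=\ell(b)+\max_{m\in[0,\ell]}m(a-b).$$
Hence the symmetric function $\rho$ is continuous, and
$$a\in A_i,\quad b\in A_{1-i},\quad\rho(a,b)=\ell(b)\ \Rightarrow\ a\le b.\tag{7}$$

If $c,c'\in H(a,b)$, then $\ell(c)\le\rho(c,c')\le\rho(a,b)$. We claim that
$$k\in\operatorname{qi}K,\quad c+k,\,c'\in H(a,b),\quad\rho(c,c')=\rho(a,b)\ \Rightarrow\ \rho(a,b)=\ell(c').\tag{8}$$
Indeed, write $\rho(c,c')=\ell_1(c)+\ell_2(c')$ as in Lemma 1(ii). Then
$$\rho(c,c')+\ell_1(k)\le\rho(c+k,c')\le\rho(a,b).$$
So $\ell_1(k)\le0$, and (1) gives $\ell_1=0$. This proves (8).

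*Step 2: notation.* Let $\Pi=A_0\times A_1$. For $s\in\Pi$, let ${\downarrow}s$ be the set of pairs in $\Pi$ with both components in $H(s)$. This set is compact and contains $s$. If $t\in{\downarrow}s$, then $H(t)\subset H(s)$ and $\rho(t)\le\rho(s)$. Define
$$d_i(s)=\max\{\rho(s)-\ell(c)\mid c\in A_i\cap H(s)\}\ge0,\qquad i=0,1.$$
By Lemma 1(iii), $d_i$ is upper semicontinuous. Also $d_i(t)\le d_i(s)$ for $t\in{\downarrow}s$.

Say that $s$ has *type $i$* if $H(s)$ meets $A_i+\operatorname{qi}K$. If $c+k$ is a common point, then $c\in H(s)$ and $\ell(c)<\ell(c+k)\le\rho(s)$, so $d_i(s)>0$. Suppose that the theorem is false. Then every pair has at least one type.

*Step 3: if an open set $G\subset\Pi$ contains some ${\downarrow}s$, then for each $i$ there is $t\in\Pi$ with ${\downarrow}t\subset G$ and $d_i(t)=0$.*

By symmetry take $i=0$, and write $s=(a,b)$. By Lemma 1(iii) and compactness, ${\downarrow}(a,b')\subset G$ for all $b'\in A_1$ near $b$. By (6) we can fix such a $b'$ outside $A_0+K$. Let $a'$ minimize $\rho(\cdot,b')$ on $A_0\cap H(a,b')$.

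The pair $(a',b')$ does not have type $0$. Otherwise $c+k\in H(a',b')$ for some $c\in A_0$ and $k\in\operatorname{qi}K$. Then $c\in H(a',b')\subset H(a,b')$, so $\rho(c,b')=\rho(a',b')$ by minimality. Now (8) gives $\rho(a',b')=\ell(b')$, and (7) gives $a'\le b'$. This contradicts the choice of $b'$.

Let $t$ minimize $\rho$ on ${\downarrow}(a',b')$. Then ${\downarrow}t\subset G$, and $t$ does not have type $0$. So it has type $1$, say $c+k\in H(t)$ with $c\in A_1$ and $k\in\operatorname{qi}K$. For every $c'\in A_0\cap H(t)$ the pair $(c',c)$ lies in ${\downarrow}t$, whence $\rho(c,c')=\rho(t)$. By (8), $\rho(t)=\ell(c')$. Thus $d_0(t)=0$.

*Step 4: alternation.* Put $G_0=\Pi$. Suppose that the open set $G_{n-1}$ contains some ${\downarrow}s$, and apply Step 3 with $i\equiv n\pmod 2$. The resulting compact set ${\downarrow}t$ lies in the open set $G_{n-1}\cap\{d_i<1/n\}$. Choose an open $G_n\supset{\downarrow}t$ whose closure lies in that set.

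By compactness there is $s\in\bigcap_n\operatorname{cl}G_n$. It satisfies $d_0(s)=d_1(s)=0$, so it has neither type. This is a contradiction. ∎

The following example shows that generating cones can lie outside the reach of both lattice operations and continuous scalarization.

**Example 1** Let $Y$ be the space of square integrable functions from $[0,1]$ to the symmetric $2\times2$ matrices. Let $K$ consist of the functions that are positive semidefinite almost everywhere. This cone is closed and generating, and the constant identity matrix $q$ lies in $\operatorname{qi}K$. It is not a lattice cone, and its relative algebraic interior is empty.

Let $\psi:Y\to\mathbf R$ be continuous, and suppose that $\psi\circ f$ is quasiconvex for every continuous $K$-quasiconvex $f:[-1,1]\to Y$. We show that $\psi$ is constant. If $k,k'\in K$ have disjoint supports, then
$$f(t)=y+\min\{1,1-t\}k+\min\{1,1+t\}k'$$
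is $K$-quasiconvex, since each sublevel set is an intersection of two intervals. Hence
$$\psi(y+k+k')\le\max\{\psi(y+k),\psi(y+k')\}.$$
Cutting any $k\in K$ into finitely many disjoint pieces of small norm, we obtain $\psi(y+k)\le\psi(y)$. The map $f(t)=y+|t|k$ gives the reverse inequality. As $K-K=Y$, the function $\psi$ is constant.

**Remark 2** The cone $S$ in Theorem 1 must in general depend on $n$. In Example 1, take a fine partition $I_1,\dots,I_n$ of $[0,1]$. The vectors $v_j=-q+q\mathbf 1_{I_j}$ are as close to $-q$ as we wish, and yet $0\in H(v_1,\dots,v_n)$.

## 3 Separation via max-preserving functionals

In this section we show that the phenomenon of Remark 2 occurs for every generating cone which lacks a linear functional of the following kind.

**Definition 2** A function $r:Y\to\mathbf R$ is *max-preserving* if $r(w)\le\max_{v\in V}r(v)$ whenever $V$ is finite and nonempty and $w\in H(V)$.

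By (4), such a function turns $K$-quasiconvex maps into quasiconvex functions.

**Remark 3** A nonzero max-preserving $\ell\in Y^*$ belongs to $K^+$, because $H(0)=-K$. Its existence forces $K$ to be generating, because $H(0,v)=Y$ for $v\notin K-K$.

Conversely, let $K$ be generating. By Lemma 1(ii), every extreme direction of $K^+$ is max-preserving (compare [10]). This covers cones with nonempty interior and the cones $l^p_+$. In a Banach lattice, the max-preserving elements of $Y^*$ are exactly the lattice homomorphisms.

**Lemma 3** Suppose that no nonzero element of $Y^*$ is max-preserving. Then for every $w\in Y$ and $\delta>0$ there is a finite set $V$ of vectors of norm at most $\delta$ with $w\in H(V)$. If $K$ is generating, one can take $V\subset K$.

**Proof** Put
$$p(w)=\inf\big\{\max_{v\in V}\|v\|\ \big|\ V\text{ finite and nonempty},\ w\in H(V)\big\}.$$
By (3), $p$ is sublinear and max-preserving, and $0\le p\le\|\cdot\|$. Suppose that $p(w_0)>0$ for some $w_0$. We adapt the familiar proof of the Hahn–Banach theorem by minimal sublinear functionals.

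For a sublinear max-preserving $r$ and $y\in Y$, let
$$r_y(v)=\lim_{t\to\infty}\big(r(ty+v)-tr(y)\big)$$
be the directional derivative of $r$ at $y$. It is sublinear, $r_y\le r$, and $r_y(-y)=-r(y)$. It is max-preserving because $H(ty+V)=ty+H(V)$.

Consider the sublinear max-preserving functions $r\le p$ with $r(-w_0)\le-p(w_0)$. This family contains $p_{w_0}$. It is closed under pointwise infima of chains, since its members satisfy $r(v)\ge-p(-v)$ and each defining inequality involves only finitely many points. By Zorn's lemma it has a minimal element $r$.

Then $r_y=r$, so $r(-y)=-r(y)$ for all $y$. Hence $r$ is linear, continuous, nonzero and max-preserving, a contradiction. Therefore $p=0$.

For the last assertion, use (2) to replace each $v\in V$ by some $k\in K$ with $k\ge v$ and $\|k\|\le\gamma\|v\|$. ∎

Let $T=\{0,1\}^{\mathbf N}$, ordered lexicographically. Let $\mathcal P$ be the weak* compact convex set of Borel probability measures on $T$.

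**Theorem 3** Let $K$ be generating, and suppose that no nonzero element of $Y^*$ is max-preserving. Then there is a map $u:\mathcal P\times T\to K$ such that

(i) $u(\cdot,t)$ is continuous for every $t\in T$;

(ii) for every $\mu\in\mathcal P$ there is $t\in T$ with $u(\mu,t)=0$;

(iii) $q\in H(\{u(\mu,t)\mid\mu(\{t\})>0\})$ for every finitely supported $\mu\in\mathcal P$.

**Proof** We choose integers $0=r_0<r_1<\cdots$. Write $\delta_n=2^{-r_n}$, and let $\mathcal J_n$ be the family of closed dyadic subintervals of $[0,1]$ of length $\delta_n$. Put $u_{[0,1]}=q$. By Lemma 3, repeating vectors if necessary, we can inductively choose $r_{n+1}$ and vectors $u_J\in K$, $J\in\mathcal J_{n+1}$, with $\|u_J\|\le2^{-n-1}$ and
$$u_I\in H(\{u_J\mid J\in\mathcal J_{n+1},\ J\subset I\}),\qquad I\in\mathcal J_n.\tag{9}$$

Let $[t]_r$ be the set of points of $T$ having the same first $r$ digits as $t$, with $[t]_0=T$. Define
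$$s(\mu,t)=\sup_{r\ge0}\big(\mu([t]_r)-2^{-r}\big)\in[0,1].$$
Then $s(\mu,t)\ge\mu(\{t\})$. Since $\mu([t]_r)$ is nonincreasing in $r$, the supremum differs from the maximum over $r\le R$ by at most $2^{-R}$. So $s(\cdot,t)$ is continuous.

Let $a_n(\mu,t)$ be the measure of the clopen set of points preceding every point of $[t]_{r_n}$. It is also continuous in $\mu$. With $\chi(\tau)=\min\{1,\max\{0,3-\tau\}\}$, put
$$u(\mu,t)=\sum_{n\ge0}\min\Big\{1,\frac{s(\mu,t)}{\delta_{n+1}}\Big\}\sum_{I\in\mathcal J_n}\chi\Big(\frac{\operatorname{dist}(a_n(\mu,t),I)}{\delta_n}\Big)u_I .$$
Each inner sum has at most eight nonzero terms. The series therefore converges uniformly, which gives (i).

Given $\mu$, choose the digits of $t$ successively, always entering a half of no greater measure than the other. Then $\mu([t]_r)\le2^{-r}$ for all $r$. Hence $s(\mu,t)=0$, which gives (ii).

Finally let $\mu$ be finitely supported. The intervals
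$$Q_t=\big[\mu(\{t'<t\}),\ \mu(\{t'\le t\})\big],$$
with $t$ running over the atoms of $\mu$, cover $[0,1]$. For an atom $t$ choose $n=n(t)$ with $\delta_{n+1}<s(\mu,t)\le\delta_n$. Then $\mu([t]_{r_n})\le2\delta_n$, so $Q_t\subset[a_n(\mu,t),a_n(\mu,t)+2\delta_n]$. Consequently
$$u(\mu,t)\ge u_I\quad\text{for every }I\in\mathcal J_{n(t)}\text{ that meets }Q_t.\tag{10}$$

Let $z\ge u(\mu,t)$ for all atoms $t$, and suppose that $q\not\le z$. By (9) there are nested intervals $I_n\in\mathcal J_n$ with $u_{I_n}\not\le z$ for every $n$. Their common point lies in some $Q_t$, which contradicts (10). This proves (iii). ∎

## 4 Applications in vector optimization

For $f:D\to Y$, consider the problem
$$(\mathrm{VOP})\qquad\min f(x),\quad\text{s.t. }x\in D.$$

**Definition 3** [13] Let $S$ satisfy Assumption B via quasi relative interior. The set of weakly efficient solutions of (VOP) is
$$\mathrm{WAE}(f,D,\operatorname{qri}S)=\{\bar x\in D\mid f(D)\cap(f(\bar x)-\operatorname{qri}S)=\varnothing\}.$$

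We call a space *acyclic* if it has the Čech cohomology of a point, with real coefficients.

**Theorem 4** The following statements are equivalent.

(i) $K$ is generating.

(ii) $\mathrm{WAE}(f,D,\operatorname{qri}K)$ is nonempty and connected for every compact convex $D$ and every continuous $K$-quasiconvex $f:D\to Y$.

(iii) This set is acyclic for every such problem with $\dim D<\infty$.

(iv) This set is connected for every such problem in which $D$ is an interval.

**Proof** Write $W=\mathrm{WAE}(f,D,\operatorname{qri}K)$. Each of (ii) and (iii) implies (iv).

(iv)⇒(i). Suppose that $w\notin K-K$. On $D=[0,3]$ define
$$f(x)=\big(\min\{x,1\}+\max\{x-2,0\}\big)w+xq.$$
For $x\ne y$, the values $f(x)$ and $f(y)$ lie in the same coset of $K-K$ only if $x,y\in[1,2]$. A sublevel set of $f$ is mapped into one coset. So it has at most one point or is contained in $[1,2]$, where $f$ is affine. Thus $f$ is $K$-quasiconvex. However, $W=[0,1]\cup(2,3]$ is disconnected.

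From now on assume (i). For $x\in D$, the set $L(x)=\{y\in D\mid f(y)\le f(x)\}$ is compact and convex, and
$$L(x)\cap W\ne\varnothing\ \text{ for }x\in D,\qquad L(x)\subset W\ \text{ for }x\in W.\tag{11}$$
For the first assertion, minimize $m\circ f$ on $L(x)$ with $0\ne m\in K^+$ and use (1). The second follows from $\operatorname{qi}K+K\subset\operatorname{qi}K$.

(i)⇒(ii). By (11), $W\ne\varnothing$. Suppose that $W$ is the disjoint union of nonempty relatively closed sets $W_0,W_1$. Put $A_i=f(\operatorname{cl}W_i)$. If $x\in W_i$, the convex set $L(x)$ lies in $W_i$ and so misses $\operatorname{cl}W_{1-i}$. Hence $f(x)\notin A_{1-i}+K$, and Theorem 2 applies. It gives $x_i\in\operatorname{cl}W_i$ with
$$H(f(x_0),f(x_1))\cap\big((A_0\cup A_1)+\operatorname{qi}K\big)=\varnothing.$$
By (11), $f(D)+\operatorname{qi}K\subset(A_0\cup A_1)+\operatorname{qi}K$. By (4), the whole segment $[x_0,x_1]$ therefore lies in $W$. In particular $x_i\in W\cap\operatorname{cl}W_i=W_i$. So a segment in $W$ joins $W_0$ to $W_1$, a contradiction.

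(i)⇒(iii). We may assume that $D\subset\mathbf R^d$. Let $G\supset W$ be open in $D$, and put
$$V=\{a\in D\mid L(a)\subset G\}.$$
By compactness $V$ is open in $D$. By (11), $W\subset V\subset G$. Also $L(a)\subset V$ for $a\in V$, so $V$ is connected by (ii) and (11).

We show that every real cycle in $V$ of positive degree bounds in $V$. Let $B\subset V$ be a nonempty compact set carrying the cycle. We may assume that $\Sigma=D\setminus V$ is nonempty. The compact set $A=f(B)-f(\Sigma)$ misses $K$. Let $S$ be given by Theorem 1 for $A$ and $n=d+1$.

Since $\Sigma\cap W=\varnothing$, the relatively open sets
$$O_y=\{x\in\Sigma\mid\varphi_{q,S}(f(y)-f(x))<0\},\qquad y\in D,$$
cover $\Sigma$. Take a partition of unity $(\alpha_j)$ subordinate to a finite subcover $(O_{y_j})$, and put $g(x)=\sum_j\alpha_j(x)y_j$. We claim that
$$x\notin[a,g(x)]\qquad\text{for }x\in\Sigma,\ a\in B.\tag{12}$$
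Otherwise, by Carathéodory's theorem, $x$ lies in the convex hull of $a$ and $d+1$ points $y_{j_1},\dots,y_{j_{d+1}}$ with $\alpha_{j_i}(x)>0$, repetitions being allowed. By (3) and (4),
$$0\in H\big(f(a)-f(x),\,f(y_{j_1})-f(x),\dots,f(y_{j_{d+1}})-f(x)\big).$$
This contradicts Theorem 1(ii).

Let $\pi:\mathbf R^d\to D$ be the metric projection and $U=\pi^{-1}(V)$. Using Tietze's theorem and $\pi$, extend $g$ to a continuous map $\mathbf R^d\to D$. A point outside $U$ either lies in $\Sigma$ or lies outside $D$. In both cases it is not on $[a,g(x)]$ for any $a\in B$, by (12) and the convexity of $D$. By Lemma 2 the cycle bounds in $U$. Applying $\pi$, it bounds in $V$.

Thus $W$ has a base of open neighborhoods in $D$ with the real singular homology of a point. They are locally contractible, and hence acyclic. The Čech cohomology of any subset of a metrizable space is the direct limit of that of its open neighborhoods [18]. So $W$ is acyclic. ∎

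Connectedness passes to the approximate solutions considered in [13].

**Corollary 1** Let $K$ be generating, and let $S\subset K$ be a nonempty closed convex set with $S+K=S$. Then $S$ satisfies Assumption B via quasi relative interior, and $\mathrm{WAE}(f,D,\operatorname{qri}S)$ is connected for every continuous $K$-quasiconvex $f:D\to Y$.

**Proof** For $y\in S$ and $k\in K$, the set $S-y-k$ contains both $K-k$ and $S-y$. It follows that $\operatorname{qri}S=\operatorname{qi}S$, that $S+\operatorname{qi}K\subset\operatorname{qi}S$, and that $\operatorname{qi}S+K\subset\operatorname{qi}S$. In particular Assumption B via quasi relative interior holds. Also $\operatorname{qi}S\subset\operatorname{qi}K$, since $S\subset K$.

The solution set therefore contains the connected set $W$, and it contains $L(x)$ with each of its points $x$. Each $L(x)$ is convex and meets $W$ by (11). ∎

**Remark 4** Corollary 1 applies to closed convex improvement sets contained in $K$. It also applies to $S=\varepsilon C$, $\varepsilon>0$, where $C$ is a closed convex co-radiant set with $\operatorname{cl}\operatorname{cone}C=K$.

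## 5 Applications in vector equilibrium problems

For $F:D\times D\to Y$, consider the vector Ky Fan inequality
$$(\mathrm{VEP})\qquad\text{find }\bar x\in D\text{ such that }F(\bar x,y)\notin-\operatorname{qri}K\ \text{ for all }y\in D.$$

**Definition 4** $F$ is a *Ky Fan map* if $F(\cdot,y)$ is continuous for every $y\in D$ and
$$x\in\operatorname{conv}\{y_1,\dots,y_n\}\ \Rightarrow\ 0\in H(F(x,y_1),\dots,F(x,y_n)).\tag{13}$$

For $Y=\mathbf R$ and $K=\mathbf R_+$, condition (13) is the diagonal quasiconvexity of Zhou and Chen [19]. By (4), it holds whenever $F(x,x)\in K$ and $F(x,\cdot)$ is $K$-quasiconvex for every $x$.

**Theorem 5** Let the compact convex set $D$ have more than one point.

(i) If $\dim D<\infty$, then (VEP) is solvable for every Ky Fan map on $D$ if and only if $K$ is generating.

(ii) If $\dim D=\infty$, then (VEP) is solvable for every Ky Fan map on $D$ if and only if some nonzero element of $Y^*$ is max-preserving.

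**Proof** *Sufficiency.* In case (i), let $\varphi=\varphi_{q,S}$ be given by Theorem 1 for $A=\{-q\}$ and $n=\dim D+1$. In case (ii), let $\varphi$ be the max-preserving functional. In both cases $\varphi$ is continuous and negative on $-\operatorname{qri}K$; for (ii) use Remark 3 and (1).

Suppose that (VEP) has no solution. Then finitely many open sets $\{x\mid\varphi(F(x,y_j))<0\}$ cover $D$. Let $(\alpha_j)$ be a subordinate partition of unity. By Brouwer's theorem, the map $x\mapsto\sum_j\alpha_j(x)y_j$ has a fixed point $x$ in the convex hull of the $y_j$.

So $x$ is a convex combination of points $y_j$ with $\varphi(F(x,y_j))<0$. In case (ii), this contradicts (13) and Definition 2. In case (i), at most $\dim D+1$ of these points are needed, and (13) contradicts Theorem 1(ii).

*Necessity of $K-K=Y$.* Suppose that $w\notin K-K$. For $s,t\in[0,1]$ put $c(s)=\max\{s-\frac12,0\}$ and
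$$F_0(s,t)=\begin{cases}(t-s)(c(s)w-q),&t\ge s,\\(t-s)c(s)q,&t\le s.\end{cases}$$
This map is continuous and vanishes on the diagonal.

For $s\le\frac12$, the map $F_0(s,\cdot)$ is nonincreasing and $F_0(s,1)\in-\operatorname{qri}K$. For $s>\frac12$, we have $F_0(s,0)\in-\operatorname{qri}K$. Considering cosets of $K-K$, a sublevel set of $F_0(s,\cdot)$ then has at most one point or lies in $[0,s]$, where the map is affine. So $F_0(s,\cdot)$ is always $K$-quasiconvex.

Choose a continuous affine surjection $\lambda:D\to[0,1]$. Then $F_0(\lambda(x),\lambda(y))$ is a Ky Fan map for which (VEP) has no solution. This completes (i), and in (ii) we may now assume that $K$ is generating.

*Necessity in (ii).* We first embed $\mathcal P$ in $D$. Translate $D$ so that $0\in D$. Choose linearly independent $e_n\in D$, and continuous linear functionals $\lambda_n$ with $\lambda_n(e_n)=1$ and $\lambda_n(e_j)=0$ for $j<n$. Choose $\varepsilon_n>0$ decreasing so fast that
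$$\sum_n\varepsilon_n\le1,\qquad\sum_{j>n}\varepsilon_j|\lambda_n(e_j)|\le\varepsilon_n/2\ \text{ for all }n.$$
Since $D$ is compact and convex, $\xi\mapsto\sum_n\varepsilon_n\xi_ne_n$ is a continuous affine map from $[0,1]^{\mathbf N}$ into $D$. It is injective. Indeed, if the sum vanishes for a bounded sequence $\xi$, then applying $\lambda_n$ gives $|\xi_n|\le\frac12\sup_j|\xi_j|$ for every $n$, so $\xi=0$.

The masses of the countably many sets $[t]_r$ identify $\mathcal P$ with a compact convex subset of $[0,1]^{\mathbf N}$. We thus obtain an affine embedding $\iota:\mathcal P\to D$. By Tietze's theorem, $\iota^{-1}$ extends to a continuous map $D\to[0,1]^{\mathbf N}$. Follow it by the projection onto $\mathcal P$ in the Hilbert norm $(\sum_n2^{-n}\xi_n^2)^{1/2}$. This gives a continuous map $\sigma:D\to\mathcal P$ with $\sigma\circ\iota=\mathrm{id}$.

Suppose that no nonzero element of $Y^*$ is max-preserving, and take $u$ from Theorem 3. Let $y_t\in D$ be the image under $\iota$ of the Dirac measure at $t$. Define
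$$F(x,y)=\begin{cases}u(\sigma(x),t)-q,&y=y_t\text{ for some }t\in T,\\0,&\text{otherwise}.\end{cases}$$
Each $F(\cdot,y)$ is continuous. Condition (13) is immediate if one of the points involved is not of the form $y_t$. If all have this form, then $x=\iota(\mu)$ with $\mu$ supported on the corresponding points of $T$, and (13) follows from Theorem 3(iii).

So $F$ is a Ky Fan map. By Theorem 3(ii), for every $x$ there is $t$ with $F(x,y_t)=-q$. Hence (VEP) has no solution. ∎

The counterexample for (i) is $K$-quasiconvex in $y$ and vanishes on the diagonal. In a lattice the same can be arranged for (ii).

**Corollary 2** Let $Y$ be a Banach lattice with positive cone $K$ and $\operatorname{qri}K\ne\varnothing$, and let $\dim D=\infty$. The following statements are equivalent.

(i) (VEP) is solvable whenever $F$ is continuous in $x$, $K$-quasiconvex in $y$, and zero on the diagonal.

(ii) There is a nonzero lattice homomorphism $Y\to\mathbf R$.

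**Proof** By Remark 3 and Theorem 5, (ii) implies (i). Suppose that (ii) fails, and keep the notation of the last proof. If $y=\iota(\nu)$ with $\nu$ finitely supported, put
$$\widetilde F(x,y)=0\wedge\bigvee_{t\in\operatorname{supp}\nu}\big(u(\sigma(x),t)-q\big).$$
For all other $y$ put $\widetilde F(x,y)=0$.

This map is continuous in $x$, and it vanishes on the diagonal by Theorem 3(iii). We have $\widetilde F\le0$, and the support of a proper convex combination of two measures is the union of their supports. Hence $\widetilde F(x,y'')\le\widetilde F(x,y)\vee\widetilde F(x,y')$ for $y''\in[y,y']$, so $\widetilde F(x,\cdot)$ is $K$-quasiconvex. It takes the value $-q$ for every $x$, and (i) fails. ∎

**Remark 5** For the cone of Example 1, weakly efficient sets of continuous quasiconvex problems on compact convex sets are connected in every dimension. By contrast, all Ky Fan maps on $D$ have solutions only when $D$ is finite dimensional.

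**Remark 6** Two questions are not settled here. We do not know whether the acyclicity in Theorem 4 extends to infinite dimensional $D$. For cones other than lattice cones, we do not know whether the necessity in Theorem 5(ii) persists when (13) is replaced by $K$-quasiconvexity in $y$ together with $F(x,x)=0$.
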